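\documentclass[11pt,a4paper]{article}
\usepackage[margin=26mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\del}{\operatorname{del}}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\begin{document}
\title{Choosing the Tree Before the Participants:\\Cube-Root Delay in Pruned Radio Gathering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which breadth-first tree of a radio network best withstands pruning. The tree is cut down to the root paths of at most $k$ participants at depth at most $h$, and their records must reach the root along tree edges while all other edges still interfere. Aggregation is unrestricted, and the schedule is computed after the participants are known. For fixed maximum degree $\Delta\ge3$ and $k=h$, over networks of unrestricted size, the worst-case gathering time is $h+\Theta(\log h)$ if the tree may be rebuilt for the participants, $h+\Theta(h^{1/2})$ if it is arbitrary, and $h+\Theta(h^{1/3})$ if it is the best tree chosen in advance. A uniformly random breadth-first tree attains the last bound for all such participant sets at once, with probability at least $0.99$. We determine all three delays up to constant factors for every $2\le k\le\Delta^h$, the first two also for growing $\Delta$. As a by-product, known-topology gossiping in an $n$-vertex network of diameter $D$ takes $2D+O(\Delta\log n/\log\Delta)$ slots for every $\Delta\ge3$.
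\end{abstract}

\section{Introduction}
A standard way to gather information in a radio network is to send it up a breadth-first tree. If only some vertices have something to send, the tree can be pruned to their root paths. Pruning reduces the branching, so one may hope that the time lost to collisions will depend on the number of participants instead of the size of the network.

Xin~\cite[Section~8]{Xin26} shows that the obvious argument for this fails. Ranks recomputed after pruning are logarithmic in the number of participants, but vertices of equal rank may now collide through non-tree edges. He then solves the one-hop problem in which each sender must reach a designated receiver. His counterexample concerns one tree and one schedule. It leaves the possibility that a better schedule, or a better initial tree, restores the logarithmic bound.

We show that neither does, and we determine the loss. We measure it by the \emph{delay}, the optimal gathering time minus the depth of the deepest participant.

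\subsection{Gathering trees and multicasting}
G\k{a}sieniec, Peleg and Xin~\cite{GPX07} construct ranked breadth-first trees on which most transmissions can be pipelined, and use them for known-topology gossiping in $O(D+\Delta\log n)$ slots. Cicalese, Manne and Xin~\cite{CMX09} obtain $O(D+\Delta\log n/(\log\Delta-\log\log n))$ for $\Delta=\Omega(\log n)$, together with a worst-case lower bound of $\Omega(D+\Delta\log n/\log\Delta)$. The 2-height-respecting trees of Ga\'nczorz, Jurdzi\'nski and Pelc~\cite{GJP24} satisfy a stronger interference condition. All these trees are built for the set of sources that will use them.

Multipoint-to-multipoint (M2M) multicasting asks $k$ participants of hop diameter $d$ to exchange records. The protocols of~\cite{GKPX06,XMW12} prepare their structures from the topology alone, which motivates choosing a tree before its users. Those protocols must also discover the participants. We give the participant set to the scheduler, so our bounds isolate the cost of the tree.

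\subsection{Scheduling along fixed routes}
Leighton, Maggs and Rao~\cite{LMR94} schedule packets on fixed simple paths in time linear in congestion plus dilation. We use their idea of random initial offsets, and the random-rank and delay-sequence method for leveled networks~\cite{LMRR94}. Haeupler, Hershkowitz and Wajc~\cite{HHW21} treat prescribed multicast trees, for which a further additive term is necessary. Square-root delays are known in job shops: two jobs of $h$ unit tasks can require $h+\Omega(\sqrt h)$ steps~\cite{HMSW07}.

In these works the routes are part of the input. The cube root arises from a different order of choices: a designer fixes the routes, an adversary selects which are used, and only then is a schedule chosen. We know of no earlier study of the delay in this setting.

\subsection{Contributions and organization}
Table~\ref{tab:bounds} lists the results. The main one is the middle row. Its upper bound rests on the fact that randomly chosen routes tend to merge when they meet, so sets of routes that interfere often without merging are rare. Its lower bound uses graphs of degree three in which every choice of a parent creates a conflict. The last row shows that every pruned breadth-first tree permits gathering in $O(h+\Delta(1+\log_\Delta k))$ slots.

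\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\caption{Worst-case delay of gathering along tree edges, for at most $k$ participants at depth at most $h$. Here $\Delta\ge3$, $2\le k\le\Delta^h$, network size is unrestricted, and $\lambda=1+\log k/\log(\Delta+h/\log k)$.}\label{tab:bounds}
\begin{tabular}{@{}llll@{}}
\toprule
Breadth-first tree & Delay & Degree & Theorems\\\midrule
Rebuilt for the participants & $\Theta(\min\{k,\Delta(1+\log_\Delta k)\})$ & any & \ref{thm:rebuild}\\
Best chosen in advance, given $h,k$ & $\Theta(\min\{k,h^{1/3}\lambda^{2/3}\})$ & fixed & \ref{thm:advance}, \ref{thm:lower}\\
Arbitrary & $\Theta(\min\{k,\Delta\lambda+\sqrt{\Delta h\lambda}\})$ & any & \ref{thm:any}, \ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:color} expresses schedules as colorings and treats rebuilt trees. Section~\ref{sec:rounds} develops a coloring method, which Sections~\ref{sec:any} and~\ref{sec:advance} apply to arbitrary trees and to trees chosen in advance. Section~\ref{sec:lower} proves the matching lower bounds. Constants are not optimized, and some are very large.

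\section{Model and definitions}
Let $G$ be a finite connected undirected graph with root $r$ and maximum degree at most $\Delta$, where $\Delta\ge3$. In each synchronous slot a vertex transmits or listens. A listener receives a packet if and only if exactly one neighbor transmits. A packet can carry any number of records.

The depth $\dep(v)$ is the distance from $v$ to $r$. A \emph{layer} is the set of vertices of one depth, and \emph{upward} means toward $r$. A breadth-first tree $T$ gives each $v\ne r$ a parent $\rho(v)$ among its neighbors in the layer above. A \emph{vertical path} follows parent edges.

For a nonempty set $S$ of participants, each holding one record, let $T_S$ be the union of their root paths. In \emph{designated gathering}, a vertex accepts records only from its children in $T_S$, although every edge of $G$ can cause collisions. Retries are allowed. The schedule may depend on $G,T,S$, and computing it is not charged. If $\tau$ is the least number of slots that brings all records to $r$, put
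\[
 \del(T,S)=\tau-\max_{v\in S}\dep(v).
\]

Fix integers $h\ge1$ and $2\le k\le\Delta^h$. Let $S$ range over sets of at most $k$ vertices of depth at most $h$, and define
\[
 R=\max_{G,r}\max_S\min_T\del(T,S),\quad
 U=\max_{G,r}\min_T\max_S\del(T,S),\quad
 W=\max_{G,r}\max_T\max_S\del(T,S).
\]
These are the three rows of Table~\ref{tab:bounds}, and $R\le U\le W$. With binary logarithms, set
\[
 \mu=\log(\Delta+h/\log k),\qquad \lambda=1+(\log k)/\mu.
\]
Then $\lambda\le1+\log_\Delta k\le2\min\{h,\log k\}$.

Following~\cite{Xin26}, distinct nonroot vertices $a,a'$ of one layer \emph{conflict} if $a$ is adjacent to $\rho(a')$ or $a'$ is adjacent to $\rho(a)$. These pairs form the conflict graph $J$. It is a subgraph of the square $G^2$, so its degree is at most $\Delta^2$. Two vertex sets conflict if an edge of $J$ joins them, and $e(X)$ counts the edges of $J[X]$.

We regard a set $F$ of nonroot vertices as a forest under the tree edges. Its leaves are the vertices with no child in $F$. A \emph{lower set} of $F$ contains, with each of its vertices, all children of that vertex in $F$.

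\section{Delay colorings and rebuilt trees}\label{sec:color}
A color will record how long a packet has waited. Waiting accumulates on the way to the root, which adds an order constraint to the one-hop coloring problem.

\begin{definition}
A \emph{delay coloring} of $F$ is a proper coloring $\phi$ of $J[F]$ from a linearly ordered palette, such that $\phi(v)\le\phi(\rho(v))$ whenever both vertices lie in $F$. A delay coloring of $T_S$ is one of its nonroot vertices.
\end{definition}

\begin{lemma}\label{lem:schedule}
A delay coloring of $T_S$ with $B$ colors gives $\del(T,S)\le3(B-1)$, and a broadcast from $r$ to $S$ within the same time bound. Conversely, if all participants have equal depth, then $T_S$ has a delay coloring with values in $\{0,\dots,\del(T,S)\}$.
\end{lemma}
\begin{proof}
Let $h'$ be the height of $T_S$ and number the colors from zero. Vertex $a$ transmits once, in slot $t(a)=h'-\dep(a)+1+3\phi(a)$, which is later than the slots of its children. Vertices with equal slots have depths congruent modulo three. Hence $\rho(a)$ listens in slot $t(a)$, and any other neighbor transmitting then has the depth and color of $a$. This is impossible because it conflicts with $a$. For broadcasting, reverse the order of slots and let $\rho(a)$ transmit in the slot of $a$. If another transmitter $\rho(a')$ equals or neighbors $a$, then $a'$ again has the depth and color of $a$ and conflicts with it.

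For the converse, take an optimal schedule. Let $t(a)$ be the slot in which $\rho(a)$ obtains the last missing record from the subtree of $a$. Then $t(\rho(a))>t(a)$, and conflicting vertices cannot both deliver in one slot. Thus $\phi(a)=t(a)-(h'-\dep(a)+1)$ is a delay coloring with the stated range.
\end{proof}

Number the participants and color each vertex by the largest number in its subtree. This is a delay coloring, so $W\le3(k-1)$. We omit this term from the remaining upper bounds.

We use the one-hop bound of~\cite[Theorem~8.4]{Xin26} in the following form.

\begin{lemma}\label{lem:hop}
If $A$ lies in one layer and each $\rho(a)$, $a\in A$, has at most $b$ neighbors in $A$, then $J[A]$ has a proper coloring with $2b-1$ colors.
\end{lemma}
\begin{proof}
Every $X\subseteq A$ has $e(X)\le(b-1)|X|$, so $J[A]$ is $(2b-2)$-degenerate.
\end{proof}

The next construction follows the three-speed scheme of~\cite{CMX09}, with a single weight in place of its two ranks.

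\begin{theorem}\label{thm:rebuild}
For every set $S$ of at most $k$ vertices there is a breadth-first tree $T$ such that $T_S$ has a delay coloring with $O(\Delta(1+\log_\Delta k))$ colors. For $2\le k\le\Delta^h$, we have $R=\Theta(\min\{k,\Delta(1+\log_\Delta k)\})$.
\end{theorem}
\begin{proof}
\emph{Construction.} Put $u=\ceil{\frac12\log\Delta}$ and process the layers upward. A vertex with $w\ge1$ participants in its subtree has class $\floor{\log w}$. Treat each class $j$ of the current layer in three phases. First, while a vertex of the layer above has at least $2^u$ parentless neighbors in the class, it adopts them. Second, do the same with threshold two. Third, give the rest arbitrary parents. Parents chosen in these phases have class at least $j+u$, $j+1$, and $j$, respectively. Vertices without a class take arbitrary parents.

\emph{Coloring.} Third-phase vertices of one class do not conflict, and get one color. Second-phase vertices of one class need at most $2^{u+1}$ colors by Lemma~\ref{lem:hop}. Order these palettes by class, with the third phase first within each class. Split the classes into batches of $u$ consecutive values. After each batch, insert $2\Delta$ colors for all its first-phase vertices. The bounds on the parents' classes make the coloring nondecreasing upward. It uses at most
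\[
 (1+\log k)(1+2^{u+1})+2\Delta(1+(\log k)/u)=O(\Delta(1+\log_\Delta k))
\]
colors.

\emph{Tightness.} Let $m=\min\{k,\Delta-1\}$ and $L=\min\{h,\floor{\log_m k}\}$, so $L\ge\max\{1,\floor{\log_\Delta k}\}$. Let $G$ be the complete $m$-ary tree of height $L$, with its leaves as participants. Siblings conflict, so each level forces $m-1$ further colors. Lemma~\ref{lem:schedule} gives delay at least $L(m-1)$.
\end{proof}

\begin{corollary}
With known topology and participants, M2M takes $2d+O(\Delta(1+\log_\Delta k))$ slots. Known-topology gossiping takes $2D+O(\Delta\log n/\log\Delta)$ slots for every maximum degree $\Delta\ge3$.
\end{corollary}
\begin{proof}
Root the tree at a participant, gather, and broadcast by Lemma~\ref{lem:schedule}. For gossiping, $k=n>\Delta$.
\end{proof}

The gossiping bound has the order of the lower bound in~\cite{CMX09}, with no condition relating $\Delta$ to $\log n$.

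\section{Coloring in rounds}\label{sec:rounds}
For a given tree, we repeatedly color and remove a lower set. A round need not succeed everywhere. It is enough that the number of leaves drops by a polynomial factor.

Fix an integer $H\ge1$ and put $q=\max\{4,(\Delta H)^{1/200}\}$. \emph{Zone} $z\ge1$ consists of the vertices with depth in $((z-1)H,zH]$. A zone is \emph{$B$-reducible} if every subset $F$ of it, with $N$ leaves, has a lower set that admits a delay coloring with $B$ colors and whose removal leaves at most $N/q$ leaves.

\begin{lemma}\label{lem:rounds}
If all zones meeting $T_S$ are $B$-reducible, then
\[
 \del(T,S)=O\!\left(B\left(1+\frac hH+\frac{\log k}{\log(\Delta H)}\right)\right).
\]
For $H=\ceil{h/\lambda}$, which is at most $3h/\lambda$, this bound is $O(\lambda B)$.
\end{lemma}
\begin{proof}
Let $F$ be the uncolored part of $T_S-r$, with $N_z$ leaves in zone $z$. Let $F_z$ consist of its vertices in zone $z$ that have no descendant in $F$ in a deeper zone. Apply reducibility to every $F_z$, using the same $B$ new colors, all larger than those used earlier. Different zones do not conflict, so this extends the delay coloring.

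A new leaf in zone $z$ outside $F_z$ had a leaf of zone $z+1$ below it. Distinct new leaves have disjoint sets of descendants. The new leaf counts therefore satisfy $N'_z\le N_z/q+N_{z+1}$, and the potential $\sum_zN_zq^z$ is multiplied by at most $2/q\le q^{-1/2}$. It starts at no more than $kq^{\ceil{h/H}}$, so $O(1+h/H+\log_q k)$ rounds suffice. Apply Lemma~\ref{lem:schedule}.

For $H=\ceil{h/\lambda}$ we have $h/H\le\lambda$ and $\Delta H\ge\max\{\Delta,h/\log k\}$. Hence $\log(\Delta H)=\Omega(\mu)$.
\end{proof}

We next give a sufficient condition for one round. Let $y\ge2$ be an integer. A \emph{group} of a forest $F$ is a maximal set that consists of a vertex with all its descendants in the forest and has at most $y$ leaves. Groups are disjoint and contain all leaves. A vertex of a group is a \emph{joint} if it is the group's root or has a sibling in the group. Deleting the joints leaves vertical paths, called \emph{strands}.

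A group with $\ell$ leaves has at most $2\ell$ joints and at most $2\ell$ strands. A leaf-to-root path of a group contains every strand that it meets. Distinct strand vertices have distinct parents.

\begin{definition}
Let $c\ge1$ and $y\le x\le y^{30}$ be integers, and put $s=y^2$ and $m=xs$. A \emph{$c$-plan} for a family of groups cuts each strand into subpaths called \emph{pieces}, and each piece into subpaths called \emph{cells}. It gives each cell an \emph{index} in $\{1,\dots,s\}$ and one of five \emph{channels}, so that:
\begin{enumerate}
\item[(i)] a vertical path in a group meets at most $cx$ pieces;
\item[(ii)] indices strictly increase upward within a piece;
\item[(iii)] each cell conflicts with at most $cm$ cells of its own channel, and all of these have its index.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:plan}
Let $F$ have $N$ leaves and let $m\ge\Delta$. Suppose a family of groups containing all but $N'$ leaves has a $c$-plan. Then some lower set has a delay coloring with $O(c^2m)$ colors, and its removal leaves at most $N'+2N/y$ leaves.
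\end{lemma}
\begin{proof}
\emph{Windows.} Treat joints as additional one-vertex pieces. For a piece $Q$, let $\theta(Q)\le3cx$ be the largest number of pieces on a vertical path from a leaf to $Q$. Give each group an independent uniform offset in $\{1,\dots,x\}$. The \emph{window} of $Q$ is $\theta(Q)$ plus this offset. There are at most $4cx$ windows, and within a group they strictly increase upward from piece to piece.

Two cells are \emph{rivals} if they conflict and share a window and a channel. The \emph{load} of a cell is its number of rivals. The load of a joint $a$ is the number of other joints in its layer and window that are adjacent to $\rho(a)$. One group contributes at most $2y$ to any load, because a strand has at most one cell with a given window and index.

Fix a cell or joint and condition on its group's offset. The other groups contribute independently to its load, and their total $Z$ has mean at most $cm/x=cs$. Since $2^u\le1+u$ on $[0,1]$,
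\[
 \mathbb E\,2^{Z/(2y)}\le\exp(cy/2)\le2^{cy},
 \qquad \Pr(Z\ge78cs)\le2^{-38cy}.
\]
A group has at most $3cxys\le3cy^{33}$ cells and joints, and $3cy^{33}2^{-38cy}\le1/(2y)$. Reject every group containing a load above $80cs$. Each group is rejected with probability at most $1/(2y)$.

\emph{Ranks.} Put the surviving strand pieces in uniformly random order. A \emph{chain} of length $t$ from $Q_0$ consists of pieces $Q_0>Q_1>\dots>Q_t$ and indices $b_1\ge\dots\ge b_t$, such that the cells of index $b_i$ in $Q_{i-1}$ and $Q_i$ are rivals. There are at most $2^{s+t}$ index sequences and $80cs$ choices for each next piece. For $t=1000cs$, a chain from $Q_0$ therefore exists with probability at most
\[
 \frac{2^{s+t}(80cs)^t}{(t+1)!}\le2^{s-t}\le2^{-38cy}.
\]
Reject every group in which such a chain starts. Again this has probability at most $1/(2y)$.

\emph{Colors.} For a cell of index $b$ in a remaining piece $Q$, let $\psi<t$ be the greatest length of a chain from $Q$ with all indices at most $b$. This value is nondecreasing upward in $Q$. Of two rivals, the one in the larger piece has the larger value. Color the cell by the triple
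\[
 (\text{window},\ \psi+b,\ \text{channel}),
\]
ordered lexicographically. Conditions (ii) and (iii) make this coloring nondecreasing and proper. By Lemma~\ref{lem:hop}, another $160cs+1$ colors in each window suffice for its joints. The total is $O(c^2m)$.

\emph{Remaining leaves.} For some outcome, the rejected groups contain at most $N/y$ leaves. Remove the colored groups. Any new leaf lies outside all groups, so more than $y$ leaves of $F$ were below it. There are at most $N/y$ new leaves.
\end{proof}

\section{Arbitrary trees}\label{sec:any}
Without information about the tree, we cut its layers evenly.

\begin{theorem}\label{thm:any}
For every $\Delta\ge3$ and $2\le k\le\Delta^h$, we have $W=O(\Delta\lambda+\sqrt{\Delta h\lambda})$.
\end{theorem}
\begin{proof}
Take $H=\ceil{h/\lambda}$. Let $y\ge8$ be the least integer with $y^3\ge\Delta+\sqrt{\Delta H}$, and put $x=y$, so $m=y^3$. From the bottom, divide a zone into at most $m$ blocks of at most $\ceil{H/m}$ layers. Collect every $s$ consecutive blocks into a stage. Pieces and cells are the intersections of strands with stages and blocks. Use one channel, and index a cell by the position of its block in its stage.

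A vertical path in a group meets at most $x+2y=3x$ pieces. Since strand vertices have distinct parents, each conflicts with at most $2\Delta$ others. A cell thus conflicts with at most $2\Delta\ceil{H/m}\le4m$ cells. This is a $4$-plan for all groups. As $y/2\ge q$, Lemma~\ref{lem:plan} shows that every zone is $O(\Delta+\sqrt{\Delta H})$-reducible. Lemma~\ref{lem:rounds} completes the proof.
\end{proof}

\section{Trees chosen in advance}\label{sec:advance}
In this section $\Delta$ is fixed and implicit constants may depend on it. We first find a tree in which nearby routes share a small budget of conflicts. We then turn that budget into a plan.

\subsection{Sparse zones}
For a subset $X$ of a zone, let $X^\uparrow$ consist of $X$ and its ancestors in that zone. Connectivity of vertex sets will always refer to the induced subgraph of $G^2$. Put $C=4\Delta^4(6\ln\Delta+2)$. A zone is \emph{sparse} if every connected subset $X$ satisfies
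\[
 e(X^\uparrow)\le C(|X|+H).
\]
For comparison, the degree bound alone gives only $O(|X|H)$.

\begin{lemma}\label{lem:sparse}
For every $H$, some breadth-first tree has all zones sparse. If every vertex chooses its parent independently and uniformly, then with probability at least $0.99$ the first zone is sparse for all $H$ simultaneously.
\end{lemma}
\begin{proof}
\emph{One set.} Choose the parents at random and fix a set $X$ of $j$ vertices in a zone. Expose $X^\uparrow$ layer by layer, upward. In the current layer, call two of its vertices \emph{close} if they have a common neighbor in the layer above. Every conflicting pair is close. Before exposing their parents, take a maximal matching of close pairs. It contains at least a $1/(2\Delta^2)$ fraction of all close pairs.

Each matched pair is a trial, which succeeds if both vertices choose the same parent. Given the earlier choices, it succeeds with probability at least $\Delta^{-2}$. Hence
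\[
 2^{-\text{successes}}\exp\bigl(\text{trials}/(2\Delta^2)\bigr)
\]
is a supermartingale with initial value one. Every success merges two distinct routes, so there are at most $j$ successes. There are at least $e(X^\uparrow)/(2\Delta^2)$ trials. Markov's inequality gives
\begin{equation}\label{eq:bad}
 \Pr\bigl(e(X^\uparrow)>C(j+H)\bigr)
 \le2^j\exp\!\left(-\frac{C(j+H)}{4\Delta^4}\right)
 \le w_X\exp(-j),
\end{equation}
where $w_X=\Delta^{-6(j+H)}$.

\emph{All sets.} At most $\Delta^{4(j-1)}$ connected $j$-sets contain a given vertex, since each is traced by a walk of length $2(j-1)$ in $G^2$. The connected sets containing that vertex therefore have total weight at most $\Delta^{-6H-5}$. The first zone has at most $\Delta^{H+1}$ vertices. A union bound, summed over $H\ge1$, proves the second assertion.

For the first, use the Lov\'asz Local Lemma~\cite[Chapter~5]{AS08}. For events determined by independent variables, it avoids all events if each has probability at most $w_X\prod(1-w_{X'})$, with the product taken over the other events sharing a variable with it. Here such an $X'$ has a vertex within distance $2H$ of $X$. These sets have total weight at most $j\Delta^{2H+1}\Delta^{-6H-5}\le j/2$. The product is thus at least $\exp(-j)$, and~\eqref{eq:bad} applies.
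\end{proof}

\begin{lemma}\label{lem:components}
If a subset $X$ of a sparse zone has $\kappa$ components, then $e(X^\uparrow)\le C(|X|+3\kappa H)$.
\end{lemma}
\begin{proof}
While two components $X_1,X_2$ have conflicting vertices $a_1\in X_1^\uparrow$ and $a_2\in X_2^\uparrow$, add a vertical path from $X_i$ to $a_i$ for $i=1,2$. This adds at most $2H$ vertices, preserves $X^\uparrow$, and reduces the number of components. At the end every conflict lies in $X_i^\uparrow$ for a single component $X_i$. Sum the sparsity bounds.
\end{proof}

\subsection{From sparsity to a plan}
Let $m$ be of order $H^{1/3}$. A plan can absorb about $m^2$ conflicts per strand, and sparsity gives that average once $m$ strands are linked by a small connected set. The difficulty is that conflicts may be spread unevenly over strands and layers. We separate strands that meet many others, whose later conflicts are few on average, from strands that keep meeting the same ones. For the latter we cut the layers according to the number of conflicts.

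\begin{lemma}\label{lem:cube}
For fixed $\Delta$, every sparse zone is $O(H^{1/3})$-reducible.
\end{lemma}
\begin{proof}
Let $y=\max\{y_0,\ceil{(\Delta H)^{1/96}}\}$, where $y_0\ge\Delta$ is a sufficiently large integer constant. Put $x=y^{30}$, so that $s=y^2$, $m=y^{32}$, and $H\le m^3$. Until the last line, implicit constants do not depend on $y_0$. Fix a subset $F$ of the zone with $N$ leaves. Its groups have at most $2N$ strands.

\emph{Classification.} From the bottom, divide the zone into at most $x$ \emph{epochs} of $m^2s$ layers, and each epoch into \emph{slices} of $m^{3/2}$ layers. The last of each may be shorter. Initially all strands are \emph{live} and no two are \emph{acquainted}. A strand that \emph{retires} is never live again. Process the epochs upward, performing four steps in each.
\begin{enumerate}
\item A live strand is \emph{free} until it joins a squad in this epoch. Visit the slices upward. While a free strand conflicts within the current slice with $\sqrt m$ other free strands, these $\sqrt m+1$ strands form a \emph{squad}. The \emph{crew part} of a member consists of its vertices in this slice and the later slices of the epoch. All other vertices of live strands in the epoch are \emph{loose}. Two squads are adjacent if they have conflicting crew parts. The strands in a component of squads form a \emph{crew}.
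\item A crew is \emph{large} if it has more than $y^4m$ members, and \emph{small} otherwise. The members of large crews retire.
\item A member of a small crew is a \emph{guest} if it is unacquainted with more than $m$ other members. If a small crew has more than $m$ guests, it is \emph{introduced}: all its members become pairwise acquainted, and it then has no guests.
\item While a live strand has at least $y^4m$ live acquaintances, those acquaintances retire. We call that strand an \emph{anchor}.
\end{enumerate}
A vertex is \emph{retired} if it is in a crew part of a large crew, or if its strand retired in an earlier epoch. Every strand vertex is loose, retired, or in a crew part of a small crew, and these cases are exclusive. Crew parts of different crews do not conflict.

\emph{Connecting sets.} For a crew $A$, form $X_A$ as follows. For each squad, take its members' vertices in the slice where it formed. For each edge of a spanning tree on the squads, add two crew parts that witness the edge. The set $X_A$ is connected and meets every member. Moreover, $X_A^\uparrow$ contains each crew part and everything above it in the zone. Each squad accounts for at most $(\sqrt m+1)m^{3/2}+2m^2s\le4m^2s$ vertices, so
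\begin{equation}\label{eq:crew}
 |X_A|\le4m^2y^{-14}|A|.
\end{equation}
For a strand $P$, let $X_P$ be the union of $P$ and the sets $X_A$ of all introduced crews containing $P$. This set is connected and has the following property.
\begin{itemize}
\item[$(*)$] If $P'$ is acquainted with $P$ after step 3 of an epoch, then $X_P^\uparrow$ contains any crew part of $P'$ in that epoch and all vertices of $P'$ in later epochs.
\end{itemize}

\emph{Discarding few groups.} A live strand begins each epoch with fewer than $y^4m$ live acquaintances and gains fewer than $y^4m$ during it. Charge each acquainted pair to the strand that retires first, choosing arbitrarily if they retire together or never. This shows that at most $4y^4mN$ pairs ever become acquainted. An introduced crew creates more than $m^2/2$ new pairs and has at most $y^4m$ members. Consequently
\begin{equation}\label{eq:intro}
 \sum_{A\text{ introduced}}|A|\le8y^8N.
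\end{equation}

Let $X$ be the union of $X_A$ over large crews and $X_P$ over anchors. By $(*)$ and the construction of $X_A$, all retired vertices lie in $X^\uparrow$. Each large crew or anchor causes at least $y^4m$ retirements, so there are at most $2N/(y^4m)$ of them, and at most that many components of $X$. By~\eqref{eq:crew} and~\eqref{eq:intro},
\[
 |X|\le4m^2y^{-14}(2N+8y^8N)+\frac{2NH}{y^4m}=O(Nm^2/y^4).
\]
Lemma~\ref{lem:components} shows that the retired vertices span $O(Nm^2/y^4)$ conflicts.

Discard a group if it contains more than $m^2/y^2=mx$ endpoints of these conflicts, counted with multiplicity. Also discard it if its strands have more than $y^{10}$ memberships in introduced crews. Each rule discards $O(N/y^2)$ groups, containing $O(N/y)$ leaves in total.

\emph{The plan.} We cut the strands as follows, and keep the pieces of the remaining groups.

The loose vertices of a strand in one epoch form a piece in channel 1. Divide the epoch into at most $s$ runs of $\sqrt m$ slices, which define the cells and their indices. When step 1 leaves a slice, each free strand conflicts there with fewer than $\sqrt m$ free strands. A cell therefore conflicts with at most $m$ cells of channel 1.

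Next consider a small crew $A$, as it stands after step 3. For a nonguest $P$, let $A_P$ consist of $P$ and its acquaintances in $A$. Choose a nonguest $P_0$ for which the crew parts of $A_{P_0}$ span the fewest conflicts. Call the nonguests in $A_{P_0}$ \emph{regular}; if all members are guests, none is regular. At most $2m$ members are not regular. Each of their crew parts is a one-cell piece of index one in channel 2.

Let $E_A$ count the conflicts among the regular crew parts. The choice of $P_0$ and property $(*)$ give
\begin{equation}\label{eq:regular}
 E_A\le\text{the number of conflicts among crew parts of $A$ that lie in $X_P^\uparrow$}
\end{equation}
for every regular $P$. Scan the epoch upward, closing a \emph{block} of layers as soon as it holds at least $m^2$ of the $E_A$ conflicts. Any remaining layers form a final block. One layer holds at most $\Delta^2|A|\le\Delta^2m^2$ of them, so a block holds $O(m^2)$. Cut the regular crew parts into pieces after every $s$th closed block. Blocks define the cells, indexed from one again after each cut. A cell incident with at least $m$ of the $E_A$ conflicts goes in channel 3, and every other cell in channel 4. A block has only $O(m)$ cells of channel 3, so both channels satisfy (iii).

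Finally, cut the retired part of each strand greedily into one-cell pieces of index one in channel 5. Close a piece once it is incident with at least $m$ conflicts among retired vertices. It is then incident with at most $m+\Delta^2$, and a remaining group has at most $x+2y$ such pieces. Conditions (ii) and (iii) now hold with a constant $c$.

\emph{Number of pieces.} Take a leaf-to-root path in a remaining group. Let $Y$ be its union with the sets $X_P$ of its strands. This set is connected. By~\eqref{eq:crew} and the second discarding rule,
\[
 |Y|\le H+y^{10}\cdot4m^2y^{-14}\cdot y^4m\le5m^3.
\]
Sum~\eqref{eq:regular} over the small crews in which some strand of the path is regular. Different crews contribute different conflicts, so sparsity gives $\sum_AE_A\le e(Y^\uparrow)=O(m^3)$.

The path has at most $x+2y$ nonempty intersections of a strand with an epoch. Apart from retired pieces and the cuts inside crews, each contributes at most two pieces. Crew $A$ cuts the path at most $E_A/(m^2s)$ times, for a total of $O(m/s)=O(x)$. This proves (i).

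Lemma~\ref{lem:plan} now uses $O(m)$ colors and leaves $O(N/y)$ leaves. For large enough $y_0$, this is at most $N/\sqrt y\le N/q$, and $m=O(H^{1/3})$.
\end{proof}

\begin{theorem}\label{thm:advance}
Fix $\Delta\ge3$. For $2\le k\le\Delta^h$, we have $U=O(h^{1/3}\lambda^{2/3})$. Moreover, in every rooted graph of maximum degree at most $\Delta$, a uniformly random breadth-first tree satisfies, with probability at least $0.99$,
\[
 \del(T,S)=O\!\left(h^{1/3}\left(1+\frac{\log|S|}{\log(\Delta h)}\right)\right)
\]
simultaneously for all $h\ge1$ and all participant sets $S$ of depth at most $h$.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:sparse}, \ref{lem:cube}, and~\ref{lem:rounds}. Use $H=\ceil{h/\lambda}$ for the first assertion. For the second, use $H=h$, so that only the first zone meets $T_S$.
\end{proof}

\section{Forced conflicts}\label{sec:lower}
Both lower bounds use routes that meet repeatedly. A prescribed tree can hold many meetings in one layer. Against a tree designer, our construction spends three layers on each meeting, which changes the exponent from $1/2$ to $1/3$.

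For $m\ge2$, an \emph{$m$-contest} consists of $m$ disjoint vertical paths on the same layers. These layers must split into $m$ intervals such that every two paths conflict in every interval.

\begin{lemma}\label{lem:contest}
If an integer delay coloring of an $m$-contest has all values at least $a$, then some path has value at least $a+m/4$ at its top.
\end{lemma}
\begin{proof}
Otherwise at most $\ceil{m/4}\le m/2$ values occur. The paths that keep a constant color throughout an interval have distinct colors. Thus at least $m/2$ paths increase their color in each interval, and the total increase is at least $m^2/2$. But each of the $m$ paths increases by less than $m/4$.
\end{proof}

An \emph{$m$-gadget} is a binary tree with $m$ leaves at depth $\ceil{\log m}$, with the paths of an $m$-contest hanging from these leaves. To \emph{stack} $L$ generations, make the bottom of each path the root of a new gadget. If all gadgets have equal height and the $m^L$ final leaves participate, Lemmas~\ref{lem:contest} and~\ref{lem:schedule} give delay at least $Lm/4$.

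\begin{lemma}\label{lem:stacks}
Let $m\ge2$, $L\ge1$, and $\Delta\ge3$.
\begin{enumerate}
\item[(a)] Some graph of maximum degree at most $\Delta$ has a breadth-first tree that is such a stack, of height at most $L(3m+8m^2/\Delta)$.
\item[(b)] In some rooted graph of maximum degree three, every breadth-first tree can be pruned to such a stack, of height at most $2Lm^3$.
\end{enumerate}
\end{lemma}
\begin{proof}
All edges below join consecutive levels of the construction, so levels equal depths.

\emph{A prescribed tree.} Put $g=\floor{(\Delta-1)/2}\ge\Delta/4$ and $t=\ceil{m/g}$. Hang a path of $2tm$ edges from each leaf of the binary tree, numbering its edges from the top. Divide the paths into $t$ teams of size at most $g$, numbered modulo $t$. For $1\le i\le tm$, consider each pair of paths that belong to one team or whose team numbers sum to $i$ modulo $t$. Join the lower end of edge $2i-1$ on one path to the upper end of that edge on the other. The two lower ends now conflict.

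Any $t$ consecutive values of $i$ cover all pairs, so we have a contest. A vertex gains at most $2g-1\le\Delta-2$ edges, and the bottom vertices gain none. The gadget has height at most $m+2tm\le3m+8m^2/\Delta$, and stacking preserves the degree bound.

\emph{Every tree.} A \emph{position} is a tuple $(u_1,\dots,u_m)$ of distinct vertices in one layer, each having so far just one neighbor, in the layer above. To \emph{play} a pair $\{i,j\}$, hang a path $u_\ell u'_\ell u''_\ell$ from every $u_\ell$. Add a vertex $w'$ adjacent to $u_i$ and $u_j$, and a vertex $w''$ below $w'$. From $(u''_1,\dots,u''_m)$ form two tuples, by substituting $w''$ in place $i$ or in place $j$. For each tuple, attach a new pendant vertex to every entry. These pendant vertices form two \emph{successor} positions, three layers below the original one. All degrees are at most three.

Among the new vertices, only $w'$ has a choice of parent. If $\rho(w')=u_i$, select the successor obtained from place $i$. Disjoint tree paths join its entries to $u_1,\dots,u_m$, in order. Path $i$ contains $w'$, which is adjacent to $u_j=\rho(u'_j)$, so paths $i$ and $j$ conflict. The case $\rho(w')=u_j$ is symmetric.

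Start with the leaves of the binary tree as a position, and list all $\binom m2$ pairs $m$ times over. Play the first pair, then the second pair at both successors, and so on. This graph has height $\ceil{\log m}+3m\binom m2\le2m^3$. Make every vertex of every final position the root of another copy, for $L$ generations. Given any breadth-first tree, following the selected successors in each copy reached produces the required stack.
\end{proof}

\begin{theorem}\label{thm:lower}
For $\Delta\ge3$ and $2\le k\le\Delta^h$,
\[
 U=\Omega(\min\{k,h^{1/3}\lambda^{2/3}\}),\qquad
 W=\Omega(\min\{k,\Delta\lambda+\sqrt{\Delta h\lambda}\}).
\]
\end{theorem}
\begin{proof}
Theorem~\ref{thm:rebuild} gives $W\ge U\ge R=\Omega(\min\{k,\Delta\lambda\})$. This proves both claims if $h/\lambda<40\Delta$, so assume otherwise. For $U$, put $m_0=\floor{(h/(2\lambda))^{1/3}}$. For $W$, put $m_0=\floor{\frac15\sqrt{\Delta h/\lambda}}$. In either case $2\le m_0\le h/\lambda$, and for $m\le m_0$ the relevant stack in Lemma~\ref{lem:stacks} has height at most $Lh/\lambda$.

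Take $m=\min\{k,m_0\}$ and $L=\floor{\min\{\lambda,\log_mk\}}\ge1$. The stack has at most $k$ leaves, height at most $h$, and delay at least $Lm/4$. If $m=k$, this is $\Omega(k)$. Otherwise, $m\le h/\lambda\le\mu h/\log k\le4^\mu$ gives $\log_mk\ge(\lambda-1)/2$. Hence $L=\Omega(\lambda)$, and the delay is $\Omega(\lambda m_0)$, as required.
\end{proof}

The graphs in Lemma~\ref{lem:stacks}(b) are large, and some growth is unavoidable. Applying Theorem~\ref{thm:rebuild} to all vertices gives one tree whose prunings all have delay $O(\log n)$ for fixed $\Delta$. A graph on which every tree fails must therefore have size exponential in the delay it forces.

\section{Conclusion}
For designated gathering, the failure of pruning and reranking cannot be repaired by a better schedule or a better initial tree. With fixed degree and $k=h$, a tree chosen in advance loses $\Theta(h^{1/3})$ slots in the worst case, against $\Theta(\log h)$ for a rebuilt tree and $\Theta(h^{1/2})$ for an arbitrary one. Independent random parent choices attain the cube root.

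Three questions remain. We have not determined how $U$ depends on a growing degree, or the best bound when the network size is also restricted. Our schedules also use the participant set, and we do not know whether a distributed protocol that must discover it can achieve the same delay.

\end{document}
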